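# Minimax Regret of Mediator-Based Reward Design in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator observed between an action and a noisy reward can speed up learning, but a direct effect that bypasses the mediator biases any surrogate reward built from it. We determine the minimax regret of this trade-off in the linear model of Anonymous (n.d.), with $K$ actions, $d$ context coordinates, $m$ mediator coordinates and direct effects of size $\mathcal E$. Beyond an explicit polynomial horizon, our upper and lower bounds match up to logarithmic factors and an additive $dK$. Under surrogacy the rate is $\sigma_\omega\sqrt{dKT}+\sigma_\epsilon\sqrt{\min(m,dK)T}$, where $\sigma_\omega$ and $\sigma_\epsilon$ are the mediator and reward noise levels. As $\mathcal E$ grows, the rate passes through as many as six regimes, including ones of order $T^{2/3}$ and $T^{3/4}$. The upper bound needs no eigenvalue condition, and neither the context distribution nor the action-to-mediator map is known to the learner.

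## 1. Introduction

In mobile health and similar applications, an intervention often acts on a noisy outcome through an intermediate variable that is measured more precisely. Predicting the outcome from this **mediator** gives a surrogate reward (Prentice, 1989; Athey et al., 2019). The prediction pools data across actions, which lowers variance. It also misattributes any **direct effect** of the action, which creates bias.

The closest earlier work is *Mediator-Based Reward Design in Online Contextual Bandit* (Anonymous, n.d.), which we call MBRD. Its Theorem 1 states the regret bound

$$\tilde O\big(\sigma_\omega\sqrt{dKT}+\sigma_\epsilon\sqrt{(d+m)T}+\mathcal ET\big).\tag{1}$$

The argument there takes the contexts to be i.i.d. and assumes that the policy has converged. It also treats the smallest eigenvalue $\lambda_0$ of the context–mediator second-moment matrix as a constant. No lower bound is given for the mediator model.

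General results on misspecified bandits do not settle the question. Even with a known action-to-mediator map, they multiply $\mathcal ET$ by $\sqrt{d+m}$ (Lattimore et al., 2020; Takemura et al., 2021) or by $\sqrt K$ (Foster & Rakhlin, 2020). Appendix A discusses further work and the origins of our tools.

**Contributions.** First, we give a family of surrogate rewards with an exact error decomposition. Second, we turn them into algorithms that remove $d$ from the reward-noise term of (1), need neither the convergence nor the eigenvalue assumption, and trade bias against variance. Third, we prove a lower bound that matches this trade-off in all parameters jointly. It shows that no algorithm satisfies (1) uniformly over the model. Fourth, under the eigenvalue assumption of MBRD, we improve (1) by making its reward-noise term depend on $\lambda_0$ alone, with no further dimension factor.

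## 2. Problem Setup

**Notation.** In the notation of MBRD, $d=d_S$, $m=d_M$ and $K=|\mathcal A|\ge2$. Put

$$D=dK,\qquad \sigma^2=\sigma_\omega^2+\sigma_\epsilon^2,\qquad L=\lceil4\log(2DmT)\rceil .$$

The letter $c$ denotes positive universal constants, and $x\lesssim y$ means $x\le cL^cy$. For a matrix $X$, we write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse and $P_X$ for the projection onto its column space. Let $z(s,a)=e_a\otimes s\in\mathbb R^D$.

**The linear mediator model.** Contexts $S_t\in\mathbb R^d$ are i.i.d. from an unknown law. After the learner chooses $A_t\in[K]$, it observes $(M_t,R_t)$, drawn from a fixed kernel given $(S_t,A_t)$, with

$$M_t=\Gamma_{A_t}S_t+\omega_t\in\mathbb R^m,\qquad R_t=\theta_S^\top S_t+\theta_M^\top M_t+\theta_{A_t}^\top S_t+\epsilon_t .$$

All coefficients are unknown. The noise $\omega_t$ is centered and $\sigma_\omega$-sub-Gaussian in every direction, given $(S_t,A_t)$. The noise $\epsilon_t$ is centered and $\sigma_\epsilon$-sub-Gaussian, given $(S_t,A_t,M_t)$.

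**Assumption 1 (Boundedness).** *For all $t$ and $a$, we have $\|S_t\|\le1$, $\|\Gamma_a\|\le1$, $\|\theta_M\|\le1$ and $\|\theta_a\|\le\mathcal E\le1$.*

This is Assumption 3 of MBRD after rescaling the mediator and the reward. The case $\mathcal E=0$ corresponds to surrogacy.

**Policy and regret.** The mean reward $\mu(s,a)=(\theta_S+\Gamma_a^\top\theta_M+\theta_a)^\top s$ is linear in $z(s,a)$. At any context, the means of two actions differ by at most 4. As in MBRD,

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(\max_a\mu(S_t,a)-\mu(S_t,A_t)\big).$$

Let $\mathfrak R$ be its minimax value over all instances with the given $(d,m,K,\sigma_\omega,\sigma_\epsilon,\mathcal E,T)$.

## 3. Minimax-Optimal Online Reward Learning

The method pairs a **reward design agent** with an **elimination oracle**. An integer $j\in\{0,\dots,d\}$ sets the degrees of freedom per action that are spent on the direct effect. The choice $j=0$ trusts the mediator fully, and $j=d$ ignores it. The resulting dimension $p_j$ and bias factor $\alpha_j$ are:

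| | $j=0$ | $0<j<d$ | $j=d$ |
|---|---|---|---|
| $p_j$ | $m$ | $m+jK$ | $dK$ |
| $\alpha_j$ | $\sqrt{\min(m,K)}$ | $\sqrt m/j+\min(1,\sqrt{K/j})$ | $0$ |

### 3.1. Reward Design Agent

A *menu* $N$ assigns a nonempty set $N(s)\subseteq[K]$ to every context. The agent receives a menu, an integer $n\ge D$, and a power of two $r$ such that $2\le r<2K$ and $|N(s)|\le r$ for all $s$. A context is *active* if $|N(s)|>r/2$.

**Step 1: build the surrogate.** Play uniformly from $N(S_t)$ for $2n$ rounds. Stack $z(S_t,A_t)$, $S_t$, $M_t$ and $R_t$ as the rows of $Z$, $\mathbf S$, $\mathbf M$ and $\mathbf R$. In all stacked quantities, rows with inactive contexts are set to zero. Let $W=Z^\top Z$, and let $W_0$ be the Gram matrix of the first $n$ rows of $Z$.

For $0<j<d$, put $\lambda=n/(jK)$ and $G=ZZ^\top(ZZ^\top+\lambda I)^{-1}$. Put $G=0$ for $j=0$ and $G=I$ for $j=d$. Define

$$H=I-G,\quad P=P_{H^{1/2}[\mathbf S\ \mathbf M]},\quad J=G+H^{1/2}PH^{1/2},\quad \Pi=I-P_{\mathbf S},\quad F=\Pi H^{1/2}P .$$

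The surrogate rewards are $J\mathbf R$. For $0<j<d$, they are the fitted values of a regression on $(\mathbf S,\mathbf M,Z)$ that penalizes only the coefficients of $Z$. Note that $0\preceq J\preceq I$ and $\|F\|\le1$.

Call $(s,a)$ *covered* if $s$ is active, $a\in N(s)$, and $z=z(s,a)$ satisfies $zz^\top\preceq W_0$. Set $w(s,a)=ZW^+z$ on covered pairs and $w(s,a)=0$ elsewhere. On covered pairs, $Z^\top w=z$ and $\|w\|\le1$. The surrogate and raw estimates are

$$\hat f=w^\top J\mathbf R,\qquad f_{\rm raw}=w^\top\mathbf R .$$

**Proposition 1 (Error of the surrogate).** *Let $\xi$ and $\epsilon$ stack $\theta_M^\top\omega_t$ and $\epsilon_t$. There are data-dependent vectors $\gamma$, $u$ and $v=(v_a)_{a\le K}$ such that every covered pair satisfies*

$$\hat f(s,a)-\mu(s,a)=\gamma^\top s+\underbrace{w^\top(\xi+\Pi J\epsilon)}_{\eta(s,a)}+w^\top Fu-z^\top v.\tag{2}$$

*Here $\|v_a\|\le\mathcal E$ and $\|u\|^2\le2n\mathcal E^2$. If $0<j<d$, then $\|u\|^2\le n\mathcal E^2/j$. If $j=d$, then $u$, $v$ and $F$ vanish. If $j<d$, then*

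$$\|F\|_F^2\le m+\operatorname{tr}(P_{\mathbf S}G).\tag{3}$$

The proof is in Appendix B. The term $\gamma^\top s$ is common to all actions and does not affect decisions. This is why $d$ disappears from the reward-noise term.

**Step 2: keep the well-estimated actions.** Define two scores,

$$\rho_1=\sigma_\omega^2\|w\|^2+\sigma_\epsilon^2\|J\Pi w\|^2,\qquad\rho_2=\|F^\top w\|^2 .$$

*Flag* an active context $s$ if at least a quarter of $N(s)$ is uncovered. For an active, unflagged $s$, let $N'(s)$ consist of the covered actions at which each score is at most 8 times its average over $N(s)$. Markov's inequality gives

$$|N(s)\setminus N'(s)|<\big(\tfrac14+\tfrac18+\tfrac18\big)|N(s)|\le r/2.\tag{4}$$

For all other contexts set $N'(s)=\emptyset$. If $j\in\{0,d\}$, return $N'$, the flags and $f=\hat f$.

**Step 3: correct the bias (only for $0<j<d$).** Put $b=\lceil jK/r\rceil$, $B=\sigma\sqrt{2L}$ and

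$$\psi(s,a)=\big(\sqrt{n/j}\,F^\top w,\ -\sqrt K\,\mathbf 1\{j>K\}\,z\big).$$

For each $\tau\in\{1,2^{-1},\dots,2^{-L}\}$, draw $\lceil2Le^b\rceil$ independent vectors $g\sim\mathcal N(0,\tau^2I/b)$. Each $g$ defines a candidate $h_g$: take $\hat f-\psi^\top g-f_{\rm raw}$, subtract its average over $N'(s)$, and clip to $[-2B,2B]$. Let $\mathcal C$ be the list of candidates.

Play uniformly from $N'(S_t)$ for $n$ more rounds, and put

$$Y_t(a)=\big(|N'(S_t)|\mathbf 1\{A_t=a\}-1\big)\big(R_t-f_{\rm raw}(S_t,A_t)\big).$$

For $h,h'\in\mathcal C$, let $a_t$ be the smallest maximizer of $|h-h'|(S_t,\cdot)$ on $N'(S_t)$, and define

$$Q(h,h')=\frac1n\sum_t\Big[\big(h(S_t,a_t)-Y_t(a_t)\big)^2-\big(h'(S_t,a_t)-Y_t(a_t)\big)^2\Big].$$

In a round with $N'(S_t)=\emptyset$, play any action of $N(S_t)$ and take the summand to be zero. Choose $\hat h\in\arg\min_h\max_{h'}Q(h,h')$. Return $N'$, the flags and $f=f_{\rm raw}+\hat h$.

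### 3.2. The Elimination Oracle

One call to the agent compares more than half of the actions in each active, unflagged menu. Hence $k=\lceil\log_2K\rceil$ calls compare them all. Menus are stored as rules and evaluated when a context arrives.

**Algorithm 1: Mediator-Based Elimination**

*Input:* $j,T,\sigma_\omega,\sigma_\epsilon$. Set $V=\sigma_\omega^2D+\sigma_\epsilon^2p_j$, $n_0=\lceil\sqrt{VT}\rceil+D$ and $N_0\equiv[K]$.

For phases $\ell=0,1,\dots$, stopping after $T$ rounds:

1. Set $N=N_\ell$ and $n_\ell=2^\ell n_0$.
2. For $i=k,\dots,1$, call the agent on $N$ with $r=2^i$ and $n=n_\ell$, obtaining $N_i'$ and $f_i$. Then update $N$:
   - Where $N_i'(s)\ne\emptyset$, keep the anchor $a_i(s)=\min N'_i(s)$ and delete the rest of $N_i'(s)$ from $N(s)$.
   - Where $s$ is flagged, reduce $N(s)$ to its smallest action.
3. If $s$ was flagged in this phase, set $N_{\ell+1}(s)=N_\ell(s)$.
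4. Otherwise give the one remaining action the value $\phi=0$. For $i=1,\dots,k$ and $a\in N_i'(s)$, set
$$\phi(s,a)=\phi(s,a_i(s))+f_i(s,a)-f_i(s,a_i(s)).$$
Let $N_{\ell+1}(s)$ consist of the actions of $N_\ell(s)$ whose value is within $2^{-\ell}$ of the largest.

By (4), every menu has size at most $2^{i-1}$ after call $i$, so the algorithm is well defined.

### 3.3. Regret Analysis

**Theorem 1 (Upper bound).** *Under Assumption 1, for every $j$ and $T$, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\lesssim\sigma_\omega\sqrt{dKT}+\sigma_\epsilon\sqrt{p_jT}+\alpha_j\mathcal ET+dK .$$

For a fixed $j$ the algorithm does not use $\mathcal E$. The best choice of $j$ gives the rate $\sigma_\omega\sqrt{dKT}+U$, where

$$U=\min_{0\le j\le d}\big\{\sigma_\epsilon\sqrt{p_jT}+\alpha_j\mathcal ET\big\}.$$

**Theorem 2 (Matching lower bound).** *If $T\ge\sigma^2d^2K$, then*

$$\mathfrak R\ge\frac{c}{\sqrt{\log K}}\big(\sigma_\omega\sqrt{dKT}+U\big).$$

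*Moreover, up to universal constant factors, $U$ equals*

$$\min\Big\{\sigma_\epsilon\sqrt{dKT},\ \ \sigma_\epsilon\sqrt{mT}+\min\big\{\sqrt m\,\mathcal ET,\ (\sigma_\epsilon^2\mathcal EK\sqrt m)^{1/3}T^{2/3}\big\}+\min\big\{\mathcal ET,\ \sqrt{\sigma_\epsilon\mathcal EK}\,T^{3/4}\big\}\Big\}.\tag{5}$$

The factor $\alpha_j$ is therefore unavoidable in general. For a direct comparison with (1), we now add a condition implied by the eigenvalue assumption of MBRD.

**Theorem 3 (Nondegenerate mediators).** *Suppose also that the $\omega_t$ are i.i.d., that $\omega_t$ is independent of $(S_t,A_t)$, and that $\mathbb E[M_tM_t^\top]\succeq\lambda_0I$ under some fixed policy, with $0<\lambda_0\le1$. For a large enough universal $c$, let*

$$n_*=\big\lceil c(D+m+L)(\sigma_\omega^4/\lambda_0^2+m\sigma_\omega^2)\big\rceil .$$

*(i) If $n_0\ge mn_*$, Theorem 1 holds for $j=0$ with $\alpha_0$ replaced by $\lambda_0^{-1/2}$.*

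*(ii) A variant of the algorithm that is given $\lambda_0$ satisfies, for every $T$,*

$$\mathrm{Regret}_T\lesssim\sigma_\omega\sqrt{dKT}+\lambda_0^{-1/2}\big(\sigma_\epsilon\sqrt T+\mathcal ET\big)+dK+n_* .$$

MBRD treats $\lambda_0$ as a constant and omits the initial exploration cost. Under the same conventions, part (ii) replaces $\sigma_\epsilon\sqrt{(d+m)T}$ in (1) by $\sigma_\epsilon\sqrt T$.

The three theorems are proved in Appendices C, D and E.

## 4. Comparison of Regimes

Take $\sigma_\epsilon=1$ and $m\le K\le d$, and write $x=\mathcal E\sqrt T$. Formula (5) gives six regimes.

| Size of the direct effect | Order of $U/\sqrt T$ | Order of an optimal $j$ |
|---|---|---|
| $x\le1$ | $\sqrt m$ | $0$ |
| $1\le x\le\sqrt{K/m}$ | $x\sqrt m$ | $0$ |
| $\sqrt{K/m}\le x\le K^{1/2}m^{1/4}$ | $(xK\sqrt m)^{1/3}$ | $(x^2m/K)^{1/3}$ |
| $K^{1/2}m^{1/4}\le x\le K$ | $x$ | $\sqrt m$ |
| $K\le x\le d$ | $\sqrt{xK}$ | $x$ |
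| $x\ge d$ | $\sqrt{dK}$ | $d$ |

As an example, let $d=m=K$, $T=K^3$, $\sigma_\omega=0$ and $\mathcal E=1/K$. The minimax regret is $K^{2/3}\sqrt T$ up to logarithms.

Ignoring the mediator gives the bound $K\sqrt T$. So do the misspecified-bandit bounds quoted in Section 1, even with the $\Gamma_a$ known. The gain from an intermediate $j$ is thus polynomial.

Expression (1) would give $K^{1/2}\sqrt T$ here, which is below the lower bound. Its hidden constant must therefore depend on the instance beyond Assumption 1.

## 5. Conclusion

We have determined how much a linear mediator can reduce regret, for every size of the direct effect. Some limitations remain. The algorithm runs in polynomial time for $j\in\{0,d\}$, but for other $j$ its candidate list can be exponential in $jK$. Choosing the best $j$ requires a bound on $\mathcal E$. We do not claim that the additive $dK$ or the horizon condition in Theorem 2 is sharp.

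## References

Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Anonymous. Mediator-based reward design in online contextual bandit. Manuscript under review at ICML, n.d.

Athey, S., Chetty, R., Imbens, G., and Kang, H. The surrogate index. NBER working paper, 2019.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Bilodeau, B., Wang, L., and Roy, D. Adaptively exploiting d-separators with causal bandits. *NeurIPS*, 2022.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Drazkowski, H., Lee, W.-C., Orabona, F., and Seldin, Y. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989, 2026.

Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

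Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. *ICML*, 2011.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

Greenewald, K., Tewari, A., Klasnja, P., and Murphy, S. Action centered contextual bandits. *NeurIPS*, 2017.

Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. *ICML*, 2018.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

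Li, L., Chu, W., Langford, J., and Schapire, R. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.

Liu, Z., Attias, I., and Roy, D. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*, 2024.

Lu, Y., Meisami, A., Tewari, A., and Yan, W. Regret analysis of bandit problems with causal background knowledge. *UAI*, 2020.

Prentice, R. Surrogate endpoints in clinical trials. *Statistics in Medicine*, 1989.

Ruan, Y., Yang, J., and Zhou, Y. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.

Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

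Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

Wang, C., Ye, Z., Feng, Z., Badanidiyuru, A., and Xu, H. Follow-ups also matter: Improving contextual bandits via post-serving contexts. *NeurIPS*, 2023.

Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A. Related Work

**Mediator feedback.** Lu et al. (2020), Bilodeau et al. (2022), Liu et al. (2024), Eldowa et al. (2024) and Drazkowski et al. (2026) study finite mediators whose action-specific laws are known or approximately known. Bilodeau et al. and Liu et al. also ask what adapting to surrogacy costs. Wang et al. (2023) learn a linear reward from post-serving contexts whose law does not depend on the action.

**Misspecification and baselines.** Shared and action-specific coefficients appear in the hybrid model of Li et al. (2010). Greenewald et al. (2017) and Krishnamurthy et al. (2018) show that an action-independent baseline need not be learned. Our lower bound uses the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020), and the change of measure of Auer et al. (2002). Rates of order $T^{3/4}$ under a norm constraint go back to Abe & Long (1999).

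**Tools.** Step 3 combines three known ideas: the Gaussian-shift proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991), minimum-distance selection (Yatracos, 1985) and doubly robust estimation (Dudík et al., 2011). Jin (2026) also corrects a regression using an exponentially large candidate family, in order to handle adaptive action sets. Halving by leverage scores is in the spirit of Cohen et al. (2015). Batched elimination with i.i.d. contexts is studied by Ruan et al. (2021).

## B. Proof of Proposition 1

Let $\vartheta$ stack the $\theta_a$, and let $\boldsymbol\mu$ stack the means $\mu(S_t,A_t)$. Then

$$\mathbf R=\mathbf S\theta_S+\mathbf M\theta_M+Z\vartheta+\epsilon=\boldsymbol\mu+\xi+\epsilon .$$

Put $u=H^{1/2}Z\vartheta$. We have $HZ\vartheta=Zv$, where $v=\vartheta$ for $j=0$, $v=0$ for $j=d$, and $v=\lambda(W+\lambda I)^{-1}\vartheta$ otherwise. The matrix $I-J=H^{1/2}(I-P)H^{1/2}$ annihilates $\mathbf S$ and $\mathbf M$. Therefore

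$$J\mathbf R=\boldsymbol\mu+\xi+J\epsilon-(I-J)Z\vartheta=\boldsymbol\mu+\xi+J\epsilon+H^{1/2}Pu-Zv .$$

Choose $\gamma$ with $\mathbf S\gamma=P_{\mathbf S}(J\epsilon+H^{1/2}Pu)$. Both $s$ and $\mu(s,a)$ are linear in $z$, so $Z^\top w=z$ gives $w^\top\mathbf S=s^\top$ and $w^\top\boldsymbol\mu=\mu(s,a)$. Multiplying the display by $w^\top$ proves (2).

Since $W$ is block diagonal over actions, $\|v_a\|\le\|\theta_a\|\le\mathcal E$. Also $\|u\|^2\le\|Z\vartheta\|^2\le2n\mathcal E^2$. For $0<j<d$, the inequality $Z^\top HZ\preceq\lambda I$ gives $\|u\|^2\le\lambda K\mathcal E^2=n\mathcal E^2/j$.

For (3), write $P=P_1+P_2$, where $P_1=P_{H^{1/2}\mathbf S}$ and $P_2$ is a projection orthogonal to $P_1$ of rank at most $m$. Then $\|F\|_F^2\le m+\|\Pi H^{1/2}P_1\|_F^2$.

Let the columns of $O$ be an orthonormal basis for the column space of $\mathbf S$, and put $H_0=O^\top HO\succ0$. Then $P_1=H^{1/2}OH_0^{-1}O^\top H^{1/2}$. Using $H^2\preceq H$,

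$$\|\Pi H^{1/2}P_1\|_F^2=\operatorname{tr}\big(H_0^{-1}(O^\top H^2O-H_0^2)\big)\le\operatorname{tr}(I-H_0)=\operatorname{tr}(P_{\mathbf S}G).\qquad\square$$

## C. Proof of Theorem 1

**Proof outline.** Section C.1 transfers bounds from the sample to a new context. Section C.2 bounds the error of one call to the agent. Section C.3 converts this error into regret.

In C.1 and C.2 we fix a completed call, so $D\le n\le T$, and condition on everything before it. Let $\mathcal D$ be the data of its first $2n$ rounds, which are i.i.d. Let $S$ be an independent context, and let $A$ be uniform on $N(S)$. A maximum over an empty set is zero.

### C.1. From Sample Covariance to New Contexts

**Lemma 1.** *We have $\mathbb P(S\text{ is flagged})\le8D/n$. For every $\mathcal D$-measurable matrix $\Phi$ with $\|\Phi\|\le1$,*

$$\mathbb E\|\Phi^\top w(S,A)\|^2\le\frac{1+16L\,\mathbb E\|P_Z\Phi\|_F^2}{n}.$$

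*Proof.* Take $n+1$ independent copies $z_t$ of a row of $Z$, with Gram matrix $\bar W$. The relation $z_tz_t^\top\preceq\bar W-z_tz_t^\top$ fails exactly when $z_t^\top\bar W^+z_t>1/2$. These quantities sum to at most $D$, so the relation fails for at most $2D$ indices. By exchangeability, the probability that $S$ is active and $(S,A)$ is uncovered is at most $2D/n$. At a flagged context, $A$ is uncovered with probability at least $1/4$. This proves the first claim.

For the second claim we use the matrix Chernoff bound (Tropp, 2015). If independent matrices $0\preceq X_t\preceq I/\kappa$, of dimension at most $D$, satisfy $\sum\mathbb EX_t=I$, then $\sum X_t\succeq I/2$ with probability at least $1-De^{-\kappa/8}$.

Condition on the first $n$ rounds. Put $\Sigma=\mathbb E[zz^\top\mathbf 1\{\text{covered}\}]$ for $z=z(S,A)$, and $\Lambda=n\Sigma+8LW_0$. Consider the matrices $z_tz_t^\top\mathbf 1\{\text{covered}\}$ from the next $n$ rounds, together with $8L$ copies of $W_0$. Their means sum to $\Lambda$, and each is at most $\Lambda/(8L)$.

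Conjugate these matrices by $\Lambda^{-1/2}$ on the range of $W_0$ and apply the Chernoff bound. With probability at least $1-De^{-L}$ we obtain $n\Sigma\preceq\Lambda\preceq16LW$. On this event,

$$\mathbb E[ww^\top\mid\mathcal D]=ZW^+\Sigma W^+Z^\top\preceq(16L/n)P_Z .$$

Off the event, use $\|\Phi^\top w\|\le1$ and $De^{-L}\le1/n$. $\square$

### C.2. Surrogate Reward Error

**Lemma 2.** *Let $o(s)=\max_{a,a'\in N'(s)}|(f-\mu)(s,a)-(f-\mu)(s,a')|$. Then*

$$\mathbb E\min\{5,o(S)\}^2\lesssim V/n+\alpha_j^2\mathcal E^2+T^{-2}.$$

*Proof.* We use the seminorm defined by $\|h\|_*^2=\mathbb E[\max_{a\in N'(S)}h(S,a)^2\mid\mathcal D]$.

**Scores.** Let $0<j<d$. Given the contexts, the rows of $Z$ are independent. Each has squared mean norm at most $2/r$ and total variance at most 1. Since $d\le n/K\le2n/r$,

$$\mathbb E\|P_{\mathbf S}Z\|_F^2\le4n/r+d\le6n/r .$$

From $G\preceq ZZ^\top/\lambda$ we obtain $\mathbb E\operatorname{tr}(P_{\mathbf S}G)\le6jK/r$ and $\|G\|_F^2\le\operatorname{tr}G\le2jK$. Both inequalities are trivial for $j=0$.

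Now (3) and $\|\Pi J\|_F\le\|G\|_F+\|F\|_F$ give $\mathbb E\|P_Z\Pi J\|_F^2\le cp_j$ for $j<d$. The same bound holds for $j=d$ because $\operatorname{rank}P_Z\le D$. Apply Lemma 1 with $\Phi=I$, $\Pi J$ and $F$. By the definition of $N'$,

$$\mathbb E\max_{N'(S)}\rho_1\lesssim\frac Vn,\qquad\mathbb E\max_{N'(S)}\rho_2\lesssim\frac{m+jK/r}{n}.\tag{6}$$

**Noise.** A $\varsigma$-sub-Gaussian variable $X$ satisfies $\mathbb E(X^2-2L\varsigma^2)_+\le4\varsigma^2e^{-L}$, by integrating its tail. Given $S$ and all sampled contexts and actions, $w^\top\xi$ is $\sigma_\omega\|w\|$-sub-Gaussian. Given the mediators as well, $w^\top\Pi J\epsilon$ is $\sigma_\epsilon\|J\Pi w\|$-sub-Gaussian. Summing the excess terms over all actions gives

$$\mathbb E\|\eta\|_*^2\le4L\,\mathbb E\max_{N'(S)}\rho_1+8K\sigma^2e^{-L}\lesssim V/n.\tag{7}$$

The term $\gamma^\top s$ in (2) cancels in $o(s)$. So (7) proves the lemma for $j=d$.

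**The case $j=0$.** We have $|z^\top v|\le\mathcal E$. The bound $\|u\|^2\le2n\mathcal E^2$ and (6) give $\mathbb E\|w^\top Fu\|_*^2\lesssim m\mathcal E^2$.

Alternatively, bound the maximum over $N'(S)$ by $K$ times the average over $N(S)$. Apply Lemma 1 to $\Phi=Fu/\|u\|$, taking $\Phi=0$ if $u=0$. This gives $\mathbb E\|w^\top Fu\|_*^2\lesssim K\mathcal E^2$. The smaller of the two bounds proves the lemma for $j=0$.

From now on let $0<j<d$. Then $b\ge j/2$ and $rb\le3jK$.

**Reduction to a bounded target.** On covered pairs, $f_{\rm raw}-\mu=w^\top(\xi+\epsilon)$ is conditionally $\sigma$-sub-Gaussian. For the analysis only, empty $N'(s)$ whenever $|f_{\rm raw}-\mu|>B$ at some covered action of $s$. This affects $S$ or one of the $n$ contexts of Step 3 with probability at most $2(n+1)Ke^{-L}$. It therefore changes the expectation in the lemma by at most $cT^{-2}$. It also preserves (6) and (7).

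Let $h^*$ be $\mu-f_{\rm raw}$ minus its average over $N'(s)$. After the reduction, $|h^*|\le2B$ and $\mathbb E[Y_t(a)\mid\mathcal D,S_t]=h^*(S_t,a)$.

**One candidate is accurate.** Put $\beta=(\sqrt{j/n}\,u,\ v/\sqrt K)$, so that $\|\beta\|^2\le2\mathcal E^2$. Equation (2) becomes

$$\hat f-\mu=\gamma^\top s+\eta+\psi^\top\beta-\mathbf 1\{j\le K\}z^\top v .$$

Centering removes $\gamma^\top s$ and at most doubles a maximum norm. Clipping cannot increase the distance to $h^*$. Hence

$$\|h_g-h^*\|_*\le2\big(\|\eta\|_*+\|\psi^\top(g-\beta)\|_*+\mathbf 1\{j\le K\}\mathcal E\big).\tag{8}$$

Let $\tau$ be the smallest grid value with $\tau\ge\mathcal E$, so that $\tau\le2\mathcal E+2^{-L}$. Given $\mathcal D$, let $g\sim\mathcal N(0,\tau^2I/b)$ and $\chi=\mathbb E_g\|\psi^\top g\|_*^2$. The Gaussian maximal inequality over at most $K$ actions and (6) give

$$\mathbb E\chi\lesssim\frac{\tau^2}{b}\Big(\frac{m+b}{j}+K\mathbf 1\{j>K\}\Big)\lesssim\tau^2\alpha_j^2\lesssim\alpha_j^2\mathcal E^2+T^{-2}.$$

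The set $\mathcal K=\{x:\|\psi^\top x\|_*^2\le2\chi\}$ is symmetric and contains $g$ with probability at least $1/2$. Shifting the Gaussian density,

$$\mathbb P_g(g\in\beta+\mathcal K)=e^{-b\|\beta\|^2/(2\tau^2)}\,\mathbb E_g\big[\mathbf 1_{\mathcal K}(g)\cosh(b\beta^\top g/\tau^2)\big]\ge e^{-b}/2 .$$

So some draw lies in $\beta+\mathcal K$, except with probability $e^{-L}$. By (8), the corresponding candidate $h^\circ$ satisfies $\|h^\circ-h^*\|_*\le y$, where

$$y=2\big(\|\eta\|_*+\sqrt{2\chi}+\mathbf 1\{j\le K\}\mathcal E\big),\qquad\mathbb Ey^2\lesssim V/n+\alpha_j^2\mathcal E^2+T^{-2}.\tag{9}$$

**The selected candidate is accurate.** Condition on $\mathcal D$ and $\mathcal C$. Fix $h,h'\in\mathcal C$ and put $x=\|h-h'\|_*$. The summands of $Q(h,h')$ are the i.i.d. variables $X_t=(h-h')(h+h'-2Y_t)$, evaluated at $(S_t,a_t)$. By the choice of $a_t$ and Cauchy–Schwarz,

$$\mathbb EX_t\ge x^2-2x\|h'-h^*\|_*\ge\tfrac34x^2-4\|h'-h^*\|_*^2 .$$

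Let $q\ge2$ be an integer. Given $S_t$, the first factor of $Y_t(a_t)$ has $q$-th absolute moment at most $2r^{q-1}$. Given $(S_t,A_t)$, the second has $q$-th absolute moment at most $q!(cB)^q$. Since $|h\pm h'|\le4B$, it follows that

$$\mathbb E|X_t|^q\le q!\,c^q(rB^2)^{q-1}x^2 .$$

Apply Bernstein's inequality and a union bound over pairs. Except with probability $e^{-L}$, every pair satisfies $Q(h,h')\ge\mathbb EX_t-x^2/4-\delta$, where

$$\delta=\frac{crB^2(\log|\mathcal C|+L)}{n}\lesssim\frac{\sigma^2rb}{n}\lesssim\frac Vn .$$

In particular, for all $h\in\mathcal C$,

$$Q(h,h^\circ)\ge\tfrac12\|h-h^\circ\|_*^2-4y^2-\delta .$$

Since $Q$ is antisymmetric, $\max_hQ(h^\circ,h)\le4y^2+\delta$. The definition of $\hat h$ then gives $Q(\hat h,h^\circ)\le4y^2+\delta$. Hence $\|\hat h-h^\circ\|_*^2\le16y^2+4\delta$.

Finally, $o(s)\le2\max_{N'(s)}|\hat h-h^*|$. The two failure events contribute at most $50e^{-L}$ to the truncated expectation, and (9) completes the proof. $\square$

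### C.3. True Regret

Fix a completed phase $\ell$. At a context not flagged in this phase, let $o_i(s)$ be the error of call $i$, as in Lemma 2, and let $a_0$ be the last remaining action. Induction along the anchors gives

$$|\phi(s,a)-\mu(s,a)+\mu(s,a_0)|\le\sum_{i=1}^ko_i(s)\qquad\text{for all }a\in N_\ell(s).$$

Put $\bar o_\ell(s)=\min\{5,2\sum_io_i(s)\}$ at such contexts and $\bar o_\ell(s)=0$ at flagged ones. With $\zeta=\alpha_j\mathcal E+1/T$, Lemma 2 gives $\mathbb E\bar o_\ell(S)^2\lesssim V/n_\ell+\zeta^2$.

Let $x_\ell=(\bar o_\ell-2^{-\ell})_+$. If $V/n_\ell\ge\zeta^2$, use $x_\ell\le2^\ell\bar o_\ell^2$. Otherwise use $x_\ell\le\bar o_\ell$ and Cauchy–Schwarz. In both cases,

$$\mathbb Ex_\ell(S)\lesssim V/n_0+\zeta.\tag{10}$$

Two facts hold at an unflagged context:

- The best mean in $N_{\ell+1}(s)$ is at most $x_\ell(s)$ below the best mean in $N_\ell(s)$. Indeed, the best action is deleted only when the maximizer of $\phi$ beats it by more than $2^{-\ell}$.
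- Every action of $N_{\ell+1}(s)$ is at most $2^{1-\ell}+x_\ell(s)$ below the best mean in $N_\ell(s)$.

The truncation at 5 does no harm: if $\bar o_\ell=5$, then $x_\ell\ge4$ and both facts are trivial. At a flagged context no action is deleted. Consequently, every $a\in N_{\ell+1}(s)$ satisfies

$$\max_{a'}\mu(s,a')-\mu(s,a)\le2^{1-\ell}+4\cdot\mathbf 1\{s\text{ flagged in phase }\ell\}+\sum_{\ell'\le\ell}x_{\ell'}(s).$$

Phase $\ell+1$ has a deterministic length of at most $3kn_{\ell+1}$. It plays only from $N_{\ell+1}$, on contexts independent of the earlier phases. There are $O(L)$ phases. By Lemma 1 and (10), summing over completed phases,

$$\mathrm{Regret}_T\le12kn_0+\sum_\ell3kn_{\ell+1}\Big(2^{1-\ell}+\frac{32kD}{n_\ell}\Big)+T\sum_\ell\mathbb Ex_\ell(S)\lesssim n_0+D+\frac{TV}{n_0}+T\zeta .$$

Substituting $n_0=\lceil\sqrt{VT}\rceil+D$ proves the theorem. $\square$

## D. Proof of Theorem 2

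All our hard instances embed the same problem.

**Lemma 3.** *Let the context be uniform on $e_1,\dots,e_i$, and let $a_1,\dots,a_i$ be independent and uniform on $[k]$, with $k\ge2$. At context $e_l$, action $a\in[k]$ returns $\Delta\mathbf 1\{a=a_l\}+\mathcal N(0,\varsigma^2)$. If $0\le\Delta\le\frac\varsigma2\sqrt{ik/T}$, every algorithm has average regret at least $\Delta T/4$.*

*Proof.* Assume $\Delta>0$. Fix $l$ and the other hidden actions. Let $\mathbb P_a$ be the law of the interaction when $a_l=a$, and let $\mathbb P_0$ be the law when all means at $e_l$ are zero. If $T_a$ counts the plays of $a$ at $e_l$, then

$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)=\frac{\Delta^2\,\mathbb E_0T_a}{2\varsigma^2},\qquad\sum_a\mathbb E_0T_a=\frac Ti .$$

The context $S_t$ is independent of the past. Pinsker's and Jensen's inequalities therefore give

$$\frac1k\sum_a\mathbb P_a(A_t=a\mid S_t=e_l)\le\frac1k+\frac{\Delta}{2\varsigma}\sqrt{\frac T{ik}}\le\frac34 .$$

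Each round thus costs at least $\Delta/4$ on average. $\square$

In the constructions below, $i\le d$ and $k\le K$. Actions beyond $k$ duplicate action $k$, and unspecified coefficients and noises are zero. The horizon condition ensures $\Delta\sqrt i\le1$. In each case the observations carry exactly the information available in Lemma 3.

**(a) Mediator noise.** Take $i=d$, $k=K$, $\theta_M=e_1$ and $\Gamma_ae_l=\Delta\mathbf 1\{a=a_l\}e_1$. Add $\mathcal N(0,\sigma_\omega^2)$ noise to the first mediator coordinate. Since $\|\Gamma_a\|\le\Delta\sqrt d\le1$, we obtain $\mathfrak R\ge\sigma_\omega\sqrt{DT}/8$.

In the remaining constructions, $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$.

**(b) The mediator coefficient.** For $m\ge2$, take $k=\min(K,m)$ and $i=\min(d,\lfloor m/k\rfloor)$. Set $\Gamma_ae_l=e_l\otimes e_a$ and $\theta_M=\Delta\sum_le_l\otimes e_{a_l}$.

For $m=1$, take $i=1$ and $k=2$. Let the two actions produce mediators $+1$ and $-1$, and set $\theta_M=\pm\Delta/2$ and $\theta_S=\Delta e_1/2$.

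In both cases $ik\ge\min(m,D)/2$, so $\mathfrak R\ge c\sigma_\epsilon\sqrt{\min(m,D)T}$.

**(c) A pure direct effect.** Take $k=K$ and $\theta_a=\Delta\sum_l\mathbf 1\{a=a_l\}e_l$. The number of indices $l$ with $a_l=a$ exceeds $x$ with probability at most $\exp(2i/K-x)$. So with probability at least $7/8$, all these counts are at most

$$2i/K+\log(8K)\le7\max(1,i/K)\log K .$$

On that event, Assumption 1 holds provided that

$$\Delta\le\mathcal E\min(1,\sqrt{K/i})/\sqrt{7\log K}.$$

The complementary event contributes at most $\Delta T/8$ to the average regret. Hence some admissible instance has regret at least $\Delta T/8$.

**(d) A direct effect that masks the mediator.** Let $i\le m$, $k=K$ and $q=\lfloor m/i\rfloor$. There are unit vectors $\varphi_1,\dots,\varphi_K\in\mathbb R^q$ with $|\varphi_a^\top\varphi_{a'}|\le\sqrt{4\log K/q}$ for $a\ne a'$. Indeed, by Hoeffding's inequality, normalized random sign vectors violate this for a given pair with probability at most $2/K^2$. Set

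$$\Gamma_ae_l=e_l\otimes\varphi_a,\qquad\theta_M=\Delta\sum_le_l\otimes\varphi_{a_l},\qquad\theta_a=-\Delta\sum_{l:\,a_l\ne a}(\varphi_a^\top\varphi_{a_l})\,e_l .$$

Then $\mu(e_l,a)=\Delta\mathbf 1\{a=a_l\}$, $\|\Gamma_a\|=1$ and $\|\theta_M\|\le1$. Also $\|\theta_a\|\le\Delta i\sqrt{8\log K/m}$. So Assumption 1 holds provided that

$$\Delta\le\mathcal E(\sqrt m/i)/\sqrt{8\log K}.$$

**Combining the bounds.** Put

$$x_i=\sigma_\epsilon\sqrt{iKT},\qquad y_i=\big(\sqrt m/i+\min(1,\sqrt{K/i})\big)\mathcal ET,\qquad U'=\sigma_\epsilon\sqrt{\min(m,D)T}+\max_{1\le i\le d}\min(x_i,y_i).$$

For $i>m$ we have $\sqrt m/i\le\min(1,\sqrt{K/i})$, so (d) is not needed in that range. Taking the largest permitted $\Delta$ in (b)–(d) gives $\mathfrak R\ge cU'/\sqrt{\log K}$.

We next show that $U\le cU'$. If $m\ge D$, or if $x_i<y_i$ for all $i\le d$, take $j=d$. Otherwise let $i$ be the first index with $x_i\ge y_i$.

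- If $i=1$, take $j=0$ and use $\alpha_0\mathcal ET\le y_1=\min(x_1,y_1)$.
- If $i>1$, take $j=i$ and use $y_i\le x_i\le\sqrt2\,x_{i-1}=\sqrt2\min(x_{i-1},y_{i-1})$.

Together with (a), this proves the lower bound.

**The closed form.** We also have $U'\le cU$. First, $p_j\ge\min(m,D)$ for all $j$. Second, for any $i\le d$ and any $j$, either $iK\le p_j$, in which case $x_i\le\sigma_\epsilon\sqrt{p_jT}$, or $i>j$ and $iK>m$, in which case $y_i\le2\alpha_j\mathcal ET$.

Since $x_i$ increases and $y_i$ decreases,

$$\max_{i\le d}\min(x_i,y_i)=\min\Big\{x_d,\ \sup_{i\ge1}\min(x_i,y_i)\Big\}.$$

Up to constant factors, we may let $i$ be real and treat the two summands of $y_i$ separately. Balancing each against $x_i$ gives the two inner minima in (5). $\square$

## E. Proof of Theorem 3

Take $j=0$. Then $F=\Pi J$ is the projection onto the column space of $\Pi\mathbf M$, and $\|P_ZF\|_F^2=\operatorname{tr}(P_ZF)\le m$. Let $n'$ be the number of active rows in a call.

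**Lemma 4.** *Condition on contexts and actions with $n'\ge n_*$. Then $\operatorname{tr}(P_ZF)\le14/\lambda_0$ with probability at least $1-ce^{-L}$.*

*Proof.* Let $\Sigma_\omega$ be the covariance of $\omega_t$. Let $E_0$ be the span of its eigenvectors with eigenvalue below $\lambda_0/2$. Taking the trace of $\mathbb E[M_tM_t^\top]\succeq\lambda_0I$ on $E_0$ gives

$$\lambda_0\dim E_0\le1+(\lambda_0/2)\dim E_0 .$$

Thus $\dim E_0\le2/\lambda_0$. If $E_0=\mathbb R^m$, we are done. Otherwise $\sigma_\omega^2\ge\lambda_0/2$.

Let $\Omega$ stack the mediator noises. The standard net bounds for matrices with independent sub-Gaussian rows (Vershynin, 2012) give, with probability at least $1-ce^{-L}$,

$$\|\Omega^\top\Omega-n'\Sigma_\omega\|\le c\sigma_\omega^2\big(\sqrt{n'(m+L)}+m+L\big),\qquad\|P_Z\Omega\|^2\le c\sigma_\omega^2(D+m+L).$$

Let $\mathbf M_1$ and $\Omega_1$ be the restrictions of $\mathbf M$ and $\Omega$ to $E_0^\perp$. The columns of $\mathbf S$ and of $\mathbf M-\Omega$ lie in the column space of $Z$. For $n'\ge n_*$ we therefore have

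$$\mathbf M_1^\top\Pi\mathbf M_1\succeq\Omega_1^\top(I-P_Z)\Omega_1\succeq\frac{n'\lambda_0}4I,\qquad\|P_Z\Pi\mathbf M_1\|_F^2\le2n'+2m\|P_Z\Omega\|^2\le3n'.$$

Hence $\operatorname{tr}(P_ZP_{\Pi\mathbf M_1})\le12/\lambda_0$. The remainder $F-P_{\Pi\mathbf M_1}$ is a projection of rank at most $2/\lambda_0$. $\square$

**Part (i).** We have $\|u\|^2\le n'\mathcal E^2$. Apply Lemma 1 with $\Phi=\sqrt{n'/(2n)}\,F$, and split according to whether $n'\ge n_*$. By the definition of $N'$ and Lemma 4,

$$\mathbb E\|w^\top Fu\|_*^2\lesssim\mathcal E^2\Big(1+\mathbb E\Big[\frac{n'}{2n}\operatorname{tr}(P_ZF)\Big]\Big)\lesssim\mathcal E^2\Big(\frac1{\lambda_0}+\frac{mn_*}{n}\Big).$$

Since $n\ge n_0\ge mn_*$, Lemma 2 holds with $\alpha_0$ replaced by $\lambda_0^{-1/2}$. Section C.3 is unchanged.

**Part (ii).** Run the algorithm with $V=\sigma_\omega^2D+\sigma_\epsilon^2/\lambda_0$. Whenever $\operatorname{tr}(P_ZF)>14/\lambda_0$, flag every active context of that call.

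By exchangeability, $\mathbb P(S\text{ is active and }n'<n_*)\le n_*/(2n+1)$. By Lemmas 1 and 4, the probability of a flag is therefore at most $c(D+n_*)/n$.

In the proof of Lemma 2, apply Lemma 1 to $\Phi=F\,\mathbf 1\{\operatorname{tr}(P_ZF)\le14/\lambda_0\}$ in place of $F=\Pi J$. This suffices because $N'$ is empty when the indicator vanishes. It replaces $m$ by $14/\lambda_0$ in (6), and hence in Lemma 2. Section C.3, with the new flag probability, gives the stated bound. $\square$
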